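\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}[1]{\mathrm{Var}\left(#1\right)}
\newcommand{\indicator}{\mathbf{1}}

\title{The Expected Unseen Mass Follows from\\a Difference of Two Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{missing mass} of a sample is the total probability of the classes
that the sample fails to contain. Lee and B\"ohme express its expectation, and
more generally the expected mass of the classes seen exactly $k$ times, as an
alternating sum of expected frequency counts plus an explicit remainder. Their
proof unrolls a recurrence between two sample sizes. We prove the full theorem
by \emph{one substitution into the factorization of $a^m-b^m$}. Once the
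remainder is moved to the other side, each class contributes a difference of
two powers whose bases, $1-p_x$ and $-p_x$, differ by exactly one. We also
prove their variance theorem for the induced estimator in a few lines, with a
bound that decays exponentially for every distribution of finite support.
\end{abstract}

\section{Introduction}

Why should the classes that occur in a training set tell us the probability of
those that do not? The question arises whenever we must decide if enough data
has been labeled, or how often a classifier will meet a class it has never
seen. \citet{lee} answer it, in expectation, with an exact formula: up to an
exponentially small term, the unseen mass is a fixed linear combination of the
numbers of classes seen once, twice, and so on. We show that this formula is
the school identity for a difference of two powers, summed over the classes.

\subsection{Background}\label{sec:background}

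Let $X_1,\dots,X_n$, with $n\ge1$, be independent draws from a distribution $p$
with finite or countable support $\mathcal X$. Write $q_x=1-p_x$, and let $N_x$
count the draws equal to $x$. For $0\le k\le n$, the \emph{number} and the
\emph{total mass} of the classes drawn exactly $k$ times are
\[
  \Phi_k=\sum_{x}\indicator(N_x=k),
  \qquad
  M_k=\sum_{x}p_x\indicator(N_x=k).
\]
The missing mass is $M_0$. Put $f_k(n)=\E{\Phi_k}$. Each $N_x$ is binomial, so
linearity of expectation gives
\begin{equation}\label{eq:means}
  f_k(n)=\binom nk\sum_x p_x^{k}q_x^{n-k},
  \qquad
  \E{M_k}=\binom nk\sum_x p_x^{k+1}q_x^{n-k}.
\end{equation}
In particular, $f_{n+1}(n+1)=\sum_xp_x^{n+1}$. Throughout, $0^0=1$ and empty
sums are zero.

\textbf{Good--Turing and its corrections}.
The Good--Turing estimator of $M_k$ is $\frac{k+1}{n}\Phi_{k+1}$ \citep{good}.
Alternating series in the higher counts go back to \citet{goodtoulmin}, who used
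them to extrapolate to larger samples. \citet{chao} and \citet{zhang} reduced
the bias of the Good--Turing estimator of $M_0$ by alternating corrections. We
rely for these two papers on the account of \citet[Section~3.1]{decrouez}, who
record that, for $1\le s\le n$,
\begin{equation}\label{eq:earlier}
  \E{M_0}=\sum_{j=1}^{s}(-1)^{j-1}\frac{f_j(n)}{\binom nj}
          +(-1)^s\frac{\E{M_s}}{\binom ns}.
\end{equation}
They obtain it from an expansion of $\sum_xp_xq_x^n$ that they display without
further argument. Although Eqn.~(\ref{eq:earlier}) is presented as a formula
for $\E{M_0}$, two instances of it imply Theorem~\ref{thm:main} below for every
$k$ (Appendix~\ref{app:earlier}).

\textbf{The recurrence proof}.
\citet{lee} state and prove the formula for general $k$. They introduce the
array $g_j(n)=f_j(n)/\binom nj$, identify $\E{M_k}/\binom nk$ with the entry
$g_{k+1}(n+1)$, establish the recurrence $g_j(n+1)=g_j(n)-g_{j+1}(n+1)$, and
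apply it $n-k$ times to reach the edge of the array. This argument and the
deduction from Eqn.~(\ref{eq:earlier}) are the simplest routes to the theorem
that we know from earlier work.

\subsection{Contribution of the Paper}

Our first contribution is a direct proof of the following theorem.

\begin{theorem}[{\citealp[Theorem~1.1]{lee}}]\label{thm:main}
For every distribution $p$ and all $0\le k\le n$,
\[
  \E{M_k}=\binom nk\sum_{i=1}^{n-k}(-1)^{i-1}
          \frac{f_{k+i}(n)}{\binom n{k+i}}+R_{n,k},
  \qquad
  R_{n,k}=(-1)^{n-k}\binom nk f_{n+1}(n+1).
\]
\end{theorem}

The earlier derivations expand an expected mass until only a remainder is left.
We subtract the remainder \emph{first} and observe that the difference factors.
This takes two equalities and treats all $k$ at once. There is no auxiliary
array, no recurrence between sample sizes to prove and unroll, and no detour
through $M_0$. The earlier derivations are already short, so the saving is
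modest, and the factorization is the closed form of the cancellation that
underlies them. For $k=0$, our argument amounts to justifying the case $s=n$ of
the expansion displayed by \citet{decrouez}.

Our second contribution concerns the other theorem in the main text of
\citet{lee}, on the variance of the estimator that Theorem~\ref{thm:main}
suggests. Here the saving is larger. Their proof uses a formula for
$\Var{\Phi_j}$, two lemmas and the Cauchy--Schwarz inequality. We replace these
by the fact that $W^2\le W$ for $0\le W\le1$, and obtain a stronger bound
(Theorem~\ref{thm:variance}).

\section{A Difference of Two Powers}\label{sec:proof}

For all real $a,b$ and every integer $m\ge0$,
\begin{equation}\label{eq:factor}
  a^m-b^m=(a-b)\sum_{i=1}^{m}a^{m-i}b^{i-1},
\end{equation}
since on multiplying out the right-hand side every mixed monomial occurs once
with each sign.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
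Use Eqn.~(\ref{eq:means}), and then Eqn.~(\ref{eq:factor}) with $a=q_x$ and
$b=-p_x$, so that $a-b=1$:
\begin{equation}\label{eq:proof}
  \frac{\E{M_k}-R_{n,k}}{\binom nk}
  =\sum_x p_x^{k+1}\left[q_x^{n-k}-(-p_x)^{n-k}\right]
  =\sum_{i=1}^{n-k}(-1)^{i-1}\sum_x p_x^{k+i}q_x^{n-k-i}.
\end{equation}
The last inner sum is $f_{k+i}(n)/\binom n{k+i}$.
\end{proof}

\textbf{Scope}.
We never divide by $p_x$ or $q_x$, so a point mass needs no separate treatment.
For $k=n$, all three expressions in Eqn.~(\ref{eq:proof}) are zero. The support
may be infinite, since every sum over $x$ in Eqn.~(\ref{eq:proof}) is dominated
by a constant multiple of $\sum_xp_x=1$.

\section{The Induced Estimator}\label{sec:estimator}

Dropping the remainder and replacing each expected count by the observed count
gives the estimator studied by \citet{lee},
\[
  \hat M_k^B=\binom nk\sum_{i=1}^{n-k}(-1)^{i-1}
             \frac{\Phi_{k+i}}{\binom n{k+i}}.
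\]
In this section the support has finite size $S$, and $p_{\min}>0$ and
$p_{\max}$ are the smallest and largest class probabilities. We assume
$S\ge2$; for $S=1$ the estimator is not random and has variance zero.

\textbf{Bias}.
By Theorem~\ref{thm:main}, the bias is exactly $-R_{n,k}$. Its absolute value
is $\binom nk\sum_xp_x^{n+1}\le\binom nk p_{\max}^n$.

\textbf{Variance}.
For fixed $p$ and $k$, the variance and the mean squared error also decay
exponentially in $n$.

\begin{theorem}\label{thm:variance}
Let $\rho=1-p_{\min}$. For all $0\le k\le n$,
\[
  \Var{\hat M_k^B}\le(n-k)\binom nk^{2}\rho^{n-1},
  \qquad
  \E{(\hat M_k^B-M_k)^2}\le2(n-k+1)\binom nk^{2}\rho^{n-1}.
\]
\end{theorem}

Appendix~\ref{app:variance} contains the proof.

\textbf{Comparison to the earlier bound}.
\citet[Theorem~3.1]{lee} assert exponential decay of the variance under a
condition on $p_{\min}$ and $p_{\max}$. The bound behind it, in their
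Appendix~B, is
\begin{equation}\label{eq:oldvar}
  \Var{\hat M_k^B}\le S\left(\frac ek\right)^{2k}n^{2k+1}\rho^n
  \max\left(1,\frac{p_{\max}}{1-p_{\max}}\right)^{n},
\end{equation}
where we read $(e/k)^{k}$ as $1$ when $k=0$. Since
$\binom nk\le(e/k)^kn^k$ and $1/\rho\le2\le S$, Theorem~\ref{thm:variance}
implies Eqn.~(\ref{eq:oldvar}) even with the last factor deleted. This matters
when one class dominates. For $p=(0.9,0.1)$, the exponential part of
Eqn.~(\ref{eq:oldvar}) is $8.1^n$, whereas ours is $0.9^n$.

\section{Discussion}

\textbf{The factorization is part of the theorem}.
Beyond the binomial probabilities, our proof uses only Eqn.~(\ref{eq:factor}),
and Theorem~\ref{thm:main} gives that identity back. Take $p$ uniform on $S$
classes, put $m=n-k$, and multiply the theorem by $S^n/\binom nk$. The result is
\[
  (S-1)^m-(-1)^m=S\sum_{i=1}^m(S-1)^{m-i}(-1)^{i-1},
\]
which is Eqn.~(\ref{eq:factor}) at $(a,b)=(S-1,-1)$. Two homogeneous
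polynomials of degree $m$ that agree at these points for all $S\ge1$ are equal.
Hence every proof of the theorem also proves the one algebraic fact that we
use.

\textbf{Dependence between classes}.
The counts $N_x$ are dependent, but Theorem~\ref{thm:main} involves only their
marginal laws. It remains true for any joint law with the same binomial
marginals. The dependence first enters in Theorem~\ref{thm:variance}, and there
only through the constraint $\sum_xN_x=n$.

\begin{thebibliography}{6}

\bibitem[Chao et~al.(1988)]{chao}
A.~Chao, S.-M. Lee, and T.-C. Chen.
A generalized Good's nonparametric coverage estimator.
\emph{Chinese Journal of Mathematics}, 16:189--199, 1988.

\bibitem[Decrouez et~al.(2018)]{decrouez}
G.~Decrouez, M.~Grabchak, and Q.~Paris.
Finite sample properties of the mean occupancy counts and probabilities.
\emph{Bernoulli}, 24:1910--1941, 2018. arXiv:1601.06537.

\bibitem[Good(1953)]{good}
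I.~J. Good.
The population frequencies of species and the estimation of population
parameters.
\emph{Biometrika}, 40:237--264, 1953.

\bibitem[Good and Toulmin(1956)]{goodtoulmin}
I.~J. Good and G.~H. Toulmin.
The number of new species, and the increase in population coverage, when a
sample is increased.
\emph{Biometrika}, 43:45--63, 1956.

\bibitem[Lee and B\"ohme(2025)]{lee}
S.~Lee and M.~B\"ohme.
How much is unseen depends chiefly on information about the seen.
In \emph{International Conference on Learning Representations}, 2025.
arXiv:2402.05835.

\bibitem[Zhang and Huang(2007)]{zhang}
Z.~Zhang and H.~Huang.
Turing's formula revisited.
\emph{Journal of Quantitative Linguistics}, 14:222--241, 2007.

\end{thebibliography}

\appendix

\section{Bounding the Second Moment of $\hat M_k^B$}\label{app:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $W=\sum_{j=k+1}^n\Phi_j/\binom nj$, so that $|\hat M_k^B|\le\binom nkW$.
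For $1\le j\le n$ we have $\binom nj=\frac nj\binom{n-1}{j-1}\ge\frac nj$, and
therefore
\[
  0\le W\le\frac1n\sum_{j=1}^nj\Phi_j=\frac1n\sum_xN_x=1.
\]
Every class has $q_x\le\rho$. It also has $p_x\le\rho$, because some other
class has probability at least $p_{\min}$. By Eqn.~(\ref{eq:means}),
\[
  \E{W^2}\le\E{W}
  =\sum_{j=k+1}^n\sum_xp_x\cdot p_x^{j-1}q_x^{n-j}
  \le(n-k)\rho^{n-1}.
\]
The first bound follows from
$\Var{\hat M_k^B}\le\E{(\hat M_k^B)^2}\le\binom nk^2\E{W^2}$.

In the same way, $0\le M_k\le1$ gives
$\E{M_k^2}\le\E{M_k}\le\binom nk\rho^n\le\binom nk^2\rho^{n-1}$. The second
bound now follows from $(\hat M_k^B-M_k)^2\le2(\hat M_k^B)^2+2M_k^2$.
\end{proof}

\section{Relating the Theorem to the Earlier Expansion}\label{app:earlier}

This appendix supports the attribution in Section~\ref{sec:background} and is
not used in our proofs. Eqn.~(\ref{eq:earlier}) holds trivially for $s=0$.
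Equating its right-hand sides for $s=k$ and $s=n$, and cancelling the terms
with $j\le k$, gives
\[
  (-1)^k\frac{\E{M_k}}{\binom nk}
  =\sum_{j=k+1}^{n}(-1)^{j-1}\frac{f_j(n)}{\binom nj}+(-1)^n\E{M_n}.
\]
By Eqn.~(\ref{eq:means}), $\E{M_n}=\sum_xp_x^{n+1}=f_{n+1}(n+1)$. Multiplying
by $(-1)^k\binom nk$ and setting $j=k+i$ yields Theorem~\ref{thm:main}.

\end{document}
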